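# The Expressive Power of Noisy Finite-State MPNNs on Graphs of Unbounded Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Known universality theorems for message-passing neural networks (MPNNs) let the node states grow with the graph, at least enough to hold an identifier. We show that this growth is unnecessary when each node draws one fresh random bit per layer. For every graph property decidable in nondeterministic logarithmic space, a single recurrent MPNN with a constant number of bits per node converges almost surely to the correct answer on every connected graph. The network receives no identifiers and no bound on size or degree. On connected asymmetric graphs, such networks decide exactly the properties in nondeterministic linear space. If the weights may vary between layers, one absolute number of bits per node suffices for every property of connected graphs up to any given size. Our main tool is a coloring with constantly many colors from which a network can read an ordered copy of its own graph.

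## 1 Introduction

A deterministic message-passing neural network (MPNN) cannot separate graphs that the Weisfeiler–Leman test (1-WL) fails to separate [13, 20]. The usual remedy is to name the nodes. With unique identifiers, or with random features that act as identifiers, MPNNs become universal [1, 12]. However, an identifier occupies $\log_2 n$ bits on an $n$-vertex graph. These constructions therefore increase either the width or the precision of the network as graphs grow.

An implemented network has a fixed width and a fixed number format, so each node has finitely many states. What can still grow at inference time is the number of message-passing rounds. Further rounds do not take a deterministic network beyond 1-WL. A network that injects noise during its computation, for example through dropout, is not subject to that bound.

We ask whether rounds and noise can replace node memory. The *fixed-size* question is whether one constant number of bits per node suffices for all properties of graphs up to a given size. The *size-uniform* question is which properties one finite-state recurrent network can decide on graphs of every size.

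For bounded degree, distributed computing provides the necessary tools: constantly many colors let each node tell its neighbors apart [2, 4]. To our knowledge, both questions have been open for unbounded degree. There, a node cannot address a neighbor, and most nodes share their state with many others at every moment.

**Our work.** We answer the fixed-size question affirmatively and show that finite-state recurrent networks decide every graph property in nondeterministic logarithmic space (NL). Constantly many colors cannot order the vertices of a clique, so we do not attempt to order the input. Instead, we construct a coloring from which the network can answer adjacency queries about an *isomorphic copy* with vertex set $\{1,\dots,n\}$. A sequential algorithm then runs on this copy. Our results concern expressivity and give no polynomial bound on convergence time.

**Contributions.**

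1. *Ordered copies.* Every graph has a coloring with constantly many colors that gives query access to an ordered copy (Theorem 2).
2. *Size-uniform computation.* Noisy finite-state recurrent MPNNs decide every NL property of connected graphs (Theorem 3).
3. *Exact characterizations.* Their power is exactly nondeterministic linear space on connected graphs of bounded distinguishing number, and exactly NL on complete graphs (Theorem 4).
4. *Universality at constant width and precision.* One absolute state size gives fixed-size universality (Theorem 5). The number of noisy layers must grow (Proposition 6).

**Related work.** Loukas [12] proves universality with identifiers and unbounded width. Abboud et al. [1] and Gonon et al. [9] use random real features on graphs of bounded size. Sato et al. [16] use finitely many random values for local tasks on graphs of bounded degree. Rosenbluth and Grohe [15] simulate polynomial-time algorithms by randomly initialized recurrent networks whose node states have unbounded bit length. Ahvonen et al. [3] characterize deterministic recurrent networks over floats, which remain within 1-WL.

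Our model is a synchronous version of the networked finite-state machines of Emek and Wattenhofer [8]. Related models simulate linear-space machines on graphs of bounded degree [2, 4, 7]. On arbitrary graphs, Czerner et al. [7] obtain NL for properties that depend only on how many nodes carry each label. Theorem 3 covers properties of the edge relation, and Theorem 4 replaces bounded degree by a condition on symmetry alone.

Several of our tools are known. We use the leader election of Vacus and Ziccardi [19] and broadcast with feedback [17]. Storing counters as set sizes and restarting nondeterministic runs follows [5, 7]. Our greedy choice of vertices is a variant of Zemlyachenko's degree reduction [21]. Our sparse description of a graph resembles signed tree models [6], and our tree comparison is modeled on Lindell's [11].

## 2 Formal Framework

We first define the networks and then a small programming language that they can execute. Graphs $G=(V,E)$ are finite, simple and nonempty, with $n=|V|$ and adjacency matrix $A$. A *property* is an isomorphism-invariant map $f$ from graphs to $\{0,1\}$. Space bounds refer to Turing machines with read-only access to $A$ and are measured in $n$.

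### 2.1 Noisy finite-state MPNNs

**Definition 1 ($b$-bit MPNN).** Each node starts in state $\mathbf h_v^{(0)}=\mathbf 0\in\{0,1\}^b$ and updates according to
$$
\mathbf h_v^{(k+1)}=\mathsf{UPD}_k\Bigl(\mathbf h_v^{(k)},\ \min\Bigl\{2,\sum_{u\in N(v)}\mathbf h_u^{(k)}\Bigr\},\ \xi_v^{(k)}\Bigr)\in\{0,1\}^b .
$$
The minimum is coordinatewise, and the $\xi_v^{(k)}$ are independent fair bits. The output of a node is its first bit. The network is *recurrent* if $\mathsf{UPD}_k$ does not depend on $k$.

Clipping is a ReLU operation, and each update has a fixed finite domain. Each layer is therefore computed exactly by sum aggregation followed by a ReLU MLP whose size depends only on $b$. With one-hot states, a node sees whether each state occurs at zero, one, or several neighbors.

**Definition 2 (Size-uniform decision).** A recurrent network *decides* $f$ on a graph class $\mathcal G$ if, for every $G\in\mathcal G$, almost surely all nodes output $f(G)$ from some layer onward.

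### 2.2 Set programs

**Definition 3 (Set program).** A set program is a finite flowchart with finitely many registers. Each register holds a subset of $V$ and is initially empty. An instruction can

- assign a Boolean combination of registers;
- assign $Y:=\bigcup_{v\in X}N(v)$, where $X$ and $Y$ are different registers;
- assign a uniformly random subset of $V$;
- *pick*, that is, assign an arbitrary one-element subset of a nonempty register;
- branch on whether a register is empty;
- halt with answer $0$ or $1$.

The program *solves* $f$ on $\mathcal G$ if, for every $G\in\mathcal G$, some run halts and every halting run answers $f(G)$.

By picking and deleting elements, a program can loop over a set. The size of a register is a counter with range $\{0,\dots,n\}$, and finitely many such counters hold a polynomially bounded number. Two of these numbers represent a work tape of $O(\log n)$ bits, with head moves implemented by doubling and halving. A set program can thus run any logarithmic-space algorithm whose input bits are supplied by a subroutine.

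We call a subroutine *exact* if it draws no random subsets and, for every sequence of picks, stops and returns the same value. It cannot repeat a configuration, so it stops within $2^{O(n)}$ instructions.

**Proposition 1 (Networks execute set programs).** *If a set program solves $f$ on a class of connected graphs, then a recurrent $b$-bit MPNN decides $f$ on that class, for some $b$.*

The proof is in Appendix A.

## 3 Expressivity Results

We first obtain an ordered copy of the input. We then use it for size-uniform computation and for fixed-size universality.

### 3.1 From colors to an ordered copy

**Theorem 2 (Ordered copy).** *There are an absolute constant $r$ and exact subroutines $\mathsf{Check}$ and $\mathsf{Query}$, both reading a coloring $x\colon V\to\{0,1\}^r$ from $r$ registers, such that the following hold for every graph $G$.*

1. *$\mathsf{Check}$ accepts at least one $x$.*
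2. *For every accepted $x$, the values $\mathsf{Query}(i,j)$, $1\le i,j\le n$, form the adjacency matrix of a graph isomorphic to $G$.*

The construction lets a vertex borrow memory from its neighbors. We repeatedly choose a vertex whose neighborhood splits the current partition as much as possible. If it splits off $s$ vertices, it can store $\Theta(\log s)$ bits in neighborhood sums of small weights, without disturbing the vertices chosen earlier. The same greedy process describes $G$ by an auxiliary digraph in which this vertex has out-degree $s^{O(1)}$. Memory and degree therefore match, which lets us encode a depth-first search tree of the auxiliary digraph. Sorting this tree gives the ordered copy. Appendix B contains the full proof.

### 3.2 Size-uniform computation

**Theorem 3 (All of NL with finite states).** *For every property $f$ in NL, there are $b$ and a recurrent $b$-bit MPNN that decides $f$ on all connected graphs.*

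*Proof.* Nondeterministic logarithmic space and nondeterministic linear space are closed under complement [10, 18]. Hence, for each $a\in\{0,1\}$, a nondeterministic logarithmic-space machine $M_a$ accepts exactly the matrices on which $f=a$.

Our set program draws $x$ and $a$ at random and runs $\mathsf{Check}$. If $x$ is accepted, it runs $M_a$ with random choices, reading the input through $\mathsf{Query}$. It answers $a$ if $M_a$ accepts, and loops forever in every other case. By Theorem 2 this program solves $f$, so Proposition 1 applies. ∎

Examples include planarity and biconnectivity. Disconnected inputs can be handled by adding a virtual node adjacent to all vertices. This node needs neither a special mark nor a larger state, since deleting any vertex adjacent to all others recovers the input up to isomorphism.

### 3.3 Exact characterizations

The amount of usable memory depends on symmetry. A vertex coloring is *distinguishing* if no nontrivial automorphism preserves it. Let $\mathcal D_q$ be the class of connected graphs that have a distinguishing coloring with $q$ colors. In particular, $\mathcal D_1$ consists of all connected asymmetric graphs.

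**Theorem 4 (Exact power).** *Fix $q\ge1$ and a property $f$.*

1. *Some recurrent finite-state MPNN decides $f$ on $\mathcal D_q$ if and only if a nondeterministic $O(n)$-space machine does.*
2. *Some recurrent finite-state MPNN decides $f$ on complete graphs if and only if a nondeterministic $O(\log n)$-space machine does.*

A distinguishing coloring removes all ties from the sorted tree. The vertices themselves then become ordered and can serve as tape cells. The second statement parallels [5, 7] and shows that the space bound in Theorem 3 is the right one for arbitrary connected graphs. The proof is in Appendix C.

### 3.4 Universality at constant width and precision

**Theorem 5 (Constant-state universality).** *There is an absolute constant $b$ with the following property. For every $f$, every $N\ge1$ and every $\delta\in(0,1/2)$, some $b$-bit MPNN of depth $2^{O(N^2)}\log^2(2/\delta)$ outputs $f(G)$ at all nodes with probability at least $1-\delta$, on every connected graph $G$ with at most $N$ vertices. For every fixed $b$, some properties require depth $2^{\Omega(N^2)}$.*

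Here the truth table of $f$ is stored in the sequence of layers, and max aggregation suffices. Although the nodes keep only constantly many bits, they must draw more than that over time. Call a layer *noisy* if its update depends on the random bit.

**Proposition 6 (Noise must recur).** *For infinitely many $N$, there is a property for which the guarantee of Theorem 5 with $\delta=1/6$ requires $\Omega(\log N)$ noisy layers, whatever the width and depth.*

This follows from a lower bound of Nerem et al. [14]. Both proofs are in Appendix C.

## 4 Conclusions

MPNNs do not need states large enough to hold identifiers. With fresh noise, constantly many bits per node give universality at each size and all of NL across sizes, with no restriction on degree.

Our networks find the coloring of Theorem 2 by guessing, and we have not optimized the constants. It remains open whether polynomial expected convergence time is possible for all logarithmic-space properties. An exact characterization for graphs of intermediate symmetry is also open.

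## Appendix A. Executing Set Programs

We prove Proposition 1 by describing a synchronous finite automaton at each node. One step consists of a constant number of layers, so a node can use several fresh bits per step.

### A.1 Electing a leader

We use the protocol of [19] and include the analysis that we need. Each node is beeping (B), frozen (F) or waiting (W), and may also be a leader. Initially, all nodes are waiting leaders. The rules are as follows.

- A beeping node freezes, and a frozen node waits.
- A waiting node with a beeping neighbor beeps and ceases to be a leader.
- A waiting leader with no beeping neighbor beeps *spontaneously* with probability $1/2$.
- Every other waiting node keeps waiting.

Let $c_v$ count the beeps of $v$ up to and including the current step. For adjacent $u,v$,
$$
c_u-c_v=\begin{cases}1&\text{if their states are BW},\\-1&\text{if their states are WB},\\0&\text{otherwise.}\end{cases}\tag{1}
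$$
This holds initially. Up to symmetry, the possible transitions are BW→FB, BB→FF, BF→FW, FF→WW, FW→WW or WB, and WW→WW, WB or BB. Each preserves (1).

**Lemma 7 (Leader and waves).** *Almost surely, the system reaches a configuration in which all nodes wait and there is exactly one leader. From then on the leader is fixed, and each of its beeps makes the nodes at distance $d$ beep exactly $d$ steps later. No other beeps occur.*

*Proof.* Suppose first that all nodes wait, and that afterward only one node $z$ beeps spontaneously. We prove the description of the beeps by induction on time. If $v$ has a beeping neighbor that is no closer to $z$, then $v$ is beeping or frozen, so it does not react. If a closer neighbor beeps, then $v$ is waiting, because beeps of $z$ are at least three steps apart. Thus $v$ beeps next. This proves the description and shows that one such wave removes every leader other than $z$.

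Next, some node with maximal $c_v$ is always a leader. By (1), a waiting node with maximal count has no beeping neighbor. Hence a maximal leader is not removed in the next step, and the maximum can increase only through a leader's spontaneous beep.

From any reachable configuration, let no spontaneous beeps occur. The maximum count stays fixed, so only finitely many beeps follow and all nodes eventually wait. Then let one leader send one wave. This finite sequence has positive probability and reaches the required configuration. The Markov chain is finite, so such a configuration is reached almost surely. ∎

### A.2 Running the program

Each wave restarts the program. On beeping, a node resets its program variables and records its distance from the leader modulo three. The leader records $0$. Every other node adds one to the value of its beeping neighbors and also copies their output bit. Ambiguous cases are resolved by any fixed rule, since they do not occur after the time given by Lemma 7. We consider only waves started after that time.

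A node performs program steps only while it waits and has no beeping neighbor. By (1), it and all its neighbors were then last reset by the same wave. Different restarts therefore do not interact. Within one restart, each node recognizes its *parents*, the neighbors closer to the leader, and its *children*, the neighbors farther away.

The leader holds the program counter. Every node holds its membership bit for each register, the current instruction, a parity bit and a flag *done*. A reset gives parity $0$ and sets the flag. Instructions are executed as follows.

- When the leader is done, it starts the next instruction.
- A non-leader starts the instruction of its parents when all of them have the opposite parity to its own.
- To start an instruction, a node flips its parity, clears its flag and updates its register bits.
- A node that is not done becomes done when all its children have its parity and are done. For an emptiness test, it then records the OR of its own membership bit and its children's results.

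Every node is a descendant of the leader. By induction on the instructions, all nodes have therefore completed an instruction when the leader becomes done. Emptiness tests are then correct. Neighborhood instructions are also correct, since they do not write the register that they read.

To pick from $X$, put the leader in an auxiliary register $P$ and repeat the following operations. Draw a random subset $Z$ of the neighborhood of $P$. If the vertex in $P$ has exactly one neighbor in $Z$, which the clipped sum detects, set $P:=Z$. Then return $P$ if $P\subseteq X$ and a coin tossed by the leader shows heads. The register $P$ always holds one vertex. By connectivity, every element of $X$ can be returned.

When the program halts, the leader writes the answer to its output bit. Each restart executes a prefix of a valid run, so every such answer is correct. Conditional on the past, each restart completes a halting run with probability bounded below by a positive number depending only on $G$. There are almost surely infinitely many restarts. Hence the leader's output eventually stays correct, and the next wave passes it to every node. ∎

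## Appendix B. Construction of the Ordered Copy

Sections B.1–B.4 construct a suitable coloring $x$. Section B.5 describes the subroutines of Theorem 2. Throughout, $\operatorname{maj}$ denotes the majority value, with ties resolved to $0$.

### B.1 Hubs and their memory

For a partition $Q$ of $V$, let $L(u,Q)$ be the set of vertices $v$ at which the row $A(u,\cdot)$ differs from its majority on the part containing $v$. Its size is the Hamming distance from this row to the nearest function that is constant on each part. It therefore does not increase when $Q$ is refined.

Start with $Q=\{V\}$. At step $i$, choose $t_i$ maximizing $s_i=|L(t_i,Q)|$. Stop if this maximum is zero, and otherwise split all parts by adjacency to $t_i$. We call the vertices used for splitting *hubs*. They are distinct, and $s_1\ge s_2\ge\cdots\ge1$.

Let $h$ be the least integer with $4^h>n$. Define the *level* $\operatorname{lev}(t_i)=j\in\{1,\dots,h\}$ by $4^{j-1}\le s_i<4^j$. For $0\le\ell\le h$, let $Q_\ell$ partition $V$ by adjacency to the hubs of level greater than $\ell$. These hubs form the initial segment on which $s_i\ge4^\ell$. Hence $Q_h=\{V\}$, and
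$$
|L(u,Q_\ell)|<4^\ell\qquad\text{for all }u\in V\text{ and }0\le\ell\le h.\tag{2}
$$

**Lemma 8 (Borrowed memory).** *For any integers $\rho_t$ indexed by the hubs, there is $y\colon V\to\{-12,\dots,12\}$ such that*
$$
\sum_{v\in N(t)}y(v)\equiv\rho_t\pmod{2^{\operatorname{lev}(t)}}\qquad\text{for every hub }t.
$$

*Proof.* The successive splits form a binary tree of subsets of $V$. Give each vertex $12$ tokens and process this tree from the leaves upward. At a split with sides of sizes $a\le a'$, take $\lceil2\sqrt a\rceil\le3\sqrt a$ unused tokens from each side and pair them across the split.

We claim that each set $X$ has at least $12\sqrt{|X|}$ unused tokens just after it is processed. This holds at the leaves. At a split, it guarantees that the required tokens are available, and the number remaining is at least
$$
12\sqrt a+12\sqrt{a'}-6\sqrt a=12\bigl(\sqrt{a'}+\tfrac12\sqrt a\bigr)\ge12\sqrt{a+a'}.
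$$

The smaller sides of the splits made by $t_i$ have total size $s_i$. Thus $t_i$ receives at least $2\sqrt{s_i}\ge2^{\operatorname{lev}(t_i)}$ pairs. Each pair consists of a neighbor $u$ and a non-neighbor $v$ of $t_i$ that have the same adjacency to every earlier hub. Adding $1$ to $y(u)$ and $-1$ to $y(v)$ increases the sum at $t_i$ by one and leaves all earlier sums unchanged.

Start from $y=0$ and process $t_1,t_2,\dots$ in order, using as many pairs as each residue requires. Every token is used at most once, so $|y|\le12$. ∎

We use one bit per vertex to mark the hubs, and one weight function with $\rho_t=2^{\operatorname{lev}(t)-1}$. The level of $t$ is then the least $j\ge1$ such that $2^j$ does not divide its neighborhood sum. With $k$ further weight functions, every hub $t$ can store an arbitrary nonnegative integer below $2^{k\operatorname{lev}(t)}$.

### B.2 A sparse description of the graph

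A *class* is a set that belongs to some $Q_\ell$. Let $\lambda(X)$ be the largest $\ell$ with $X\in Q_\ell$. Any two classes are nested or disjoint, so a set of $m$ vertices contains at most $2m$ classes. Put
$$
g(X,Y)=\operatorname*{maj}_{u\in X}\ \operatorname*{maj}_{v\in Y}A(u,v).
$$

We define a digraph $H$ on the classes, allowing loops. Every class other than $V$ has a *parent arc* to the smallest class properly containing it. For each $\ell<h$, write $X^+$ for the class of $Q_{\ell+1}$ containing $X\in Q_\ell$, and add the following arcs.

- *Type $(\ell,1)$:* $X\to Y$ for $X,Y\in Q_\ell$ with $g(X,Y)\ne g(X,Y^+)$.
- *Type $(\ell,2)$:* $Z\to X$ for $Z\in Q_{\ell+1}$ and $X\in Q_\ell$ with $g(X,Z)\ne g(X^+,Z)$.

We call both kinds *$\ell$-arcs*. Their heads have $\lambda=\ell$, and their tails have $\lambda\ge\ell$.

By (2), every row is constant on each class of $Q_0$. By symmetry, $A$ is constant on the product of any two such classes. Let $X_\ell,Y_\ell\in Q_\ell$ contain $u,v$, respectively. Telescoping modulo two gives
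$$
A(u,v)=g(V,V)\oplus\bigoplus_{\ell<h}\Bigl(\mathbf 1\{X_\ell\xrightarrow{(\ell,1)}Y_\ell\}\oplus\mathbf 1\{Y_{\ell+1}\xrightarrow{(\ell,2)}X_\ell\}\Bigr).\tag{3}
$$
Here $X_\ell$ is the first class with $\lambda\ge\ell$ on the path of parent arcs starting at $X_0$. Thus $H$, the values of $\lambda$, the class sizes and $g(V,V)$ determine $G$ up to isomorphism.

**Lemma 9 (Few outgoing arcs).** *At most $5\cdot64^{\ell+1}$ $\ell$-arcs leave any class.*

*Proof.* Call $F\colon V\to\{0,1\}$ *$k$-simple* if it differs at fewer than $k$ points from a function that is constant on each class of $Q_{\ell+1}$. Such a function has two properties.

(a) Fewer than $k$ classes $X\in Q_\ell$ satisfy $\operatorname{maj}_XF\ne\operatorname{maj}_{X^+}F$. Indeed, each contains a point at which $F$ differs from its majority on $X^+$, and there are fewer than $k$ such points in total.

(b) If $X$ lies in a class of $Q_{\ell+1}$ and $S\subseteq X$ has size $\min\{|X|,2k\}$, then $\operatorname{maj}_XF=\operatorname{maj}_SF$. Either $S=X$, or both majorities equal the value of the approximating function on that class.

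Put $s=4^{\ell+1}$. Every row is $s$-simple by (2). For $Y\in Q_\ell\cup Q_{\ell+1}$, let $F_Y(u)=\operatorname{maj}_{v\in Y}A(u,v)$. By (b), $F_Y$ is the pointwise majority of at most $2s$ fixed columns. Columns are rows by symmetry, so $F_Y$ is $2s^2$-simple. Applying (a) to $F_Z$ shows that fewer than $2s^2$ arcs of type $(\ell,2)$ leave $Z$.

Now fix $X\in Q_\ell$ and a set $S\subseteq X$ of size $\min\{|X|,4s^2\}$. By (b), $g(X,Y)=\operatorname{maj}_SF_Y$ for all $Y\in Q_\ell\cup Q_{\ell+1}$. An arc $X\to Y$ of type $(\ell,1)$ therefore requires $F_Y(u)\ne F_{Y^+}(u)$ for some $u\in S$. By (a), applied to row $u$, fewer than $s$ classes $Y$ satisfy this for each $u$. The total number of $\ell$-arcs leaving a class is at most $4s^3+2s^2\le5s^3$. ∎

### B.3 Assigning classes to hubs

A small class may have many outgoing arcs and little memory. We therefore assign each class to a hub. Define
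$$
\operatorname{Hub}(X)=\{t\text{ a hub}:X\subseteq L(t,Q_{\operatorname{lev}(t)})\}.
$$

**Lemma 10 (Hub sets).**

1. *A hub of level $j$ belongs to $\operatorname{Hub}(X)$ for at most $2\cdot4^j$ classes $X$, and each of these has $\lambda(X)<j$.*
2. *Distinct classes with the same value of $\lambda$ have different hub sets.*

*Proof.* The count follows from (2). A class with $\lambda\ge j$ is a union of classes of $Q_j$. Each of these has a vertex outside $L(t,Q_j)$, which proves the first claim.

For the second claim, let $j$ be the least index such that $X$ and $Y$ lie in a common class of $Q_j$. They lie in different classes of $Q_{j-1}$, so some hub $t$ of level $j$ is adjacent to all of one and to none of the other. Exactly one of them is contained in $L(t,Q_j)$. ∎

If $\operatorname{Hub}(X)\ne\varnothing$, let $j(X)$ be its least level. Given a coloring of the hubs, the *tag* of a hub is the pair consisting of its level and its color.

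**Lemma 11 (Tags).** *Suppose that each class $X$ with $\operatorname{Hub}(X)\ne\varnothing$ is given a set $R(X)$ of at most $2\cdot4^{j(X)}$ hubs. Then the hubs can be colored, with colors below $2^{8j}$ at level $j$, so that distinct hubs $t\in\operatorname{Hub}(X)$ and $t'\in R(X)$ always have different tags.*

*Proof.* Draw an arc $t\to t'$ for each such pair of hubs of level $j$. By Lemma 10, the out-degree is at most $4\cdot16^j$. Every subgraph of the underlying graph thus has a vertex of degree at most $8\cdot16^j$. Greedy coloring uses at most $8\cdot16^j+1\le2^{8j}$ colors. ∎

We apply this lemma twice and store both colorings by Lemma 8.

For the first coloring, let $R(X)$ consist of one hub of level $j(X)$ in $\operatorname{Hub}(X)$. Its tag occurs exactly once in $\operatorname{Hub}(X)$. Define the *owner* of $X$ to be the hub with the lexicographically least tag among those whose tag occurs exactly once there. The owner has level $j(X)$. Classes with empty hub set, including $V$, are owned by an additional symbol $\circ$.

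For the second coloring, consider each class $Y$ with the same owner as $X$ and with $\operatorname{Hub}(Y)\not\subseteq\operatorname{Hub}(X)$. Put one element of $\operatorname{Hub}(Y)\setminus\operatorname{Hub}(X)$ into $R(X)$. Lemma 10 gives $|R(X)|\le2\cdot4^{j(X)}$. The *key* of $X$ consists of $\lambda(X)$ and the set of second tags occurring in $\operatorname{Hub}(X)$.

Distinct classes $X,Y$ with the same owner have different keys. Indeed, if $\lambda(X)=\lambda(Y)$, then Lemma 10 lets us assume $\operatorname{Hub}(Y)\not\subseteq\operatorname{Hub}(X)$. The tag of the element chosen for $R(X)$ then occurs in $\operatorname{Hub}(Y)$ and not in $\operatorname{Hub}(X)$. We order the classes of each owner lexicographically by their keys.

### B.4 Encoding a depth-first search tree

Each owner $t$ has an ordered list of *ports*, which are sets of owners. Go through its classes $X$ in key order. For each $\ell<h$, list the set of owners of the heads of the $\ell$-arcs leaving $X$. If $X\ne V$, also list the one-element set containing the owner of its parent.

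Let $\operatorname{Out}(t)$ be the union of the ports of $t$, with $t$ removed. Let $J$ be the undirected graph on the owners that joins each $t$ to $\operatorname{Out}(t)$. The parent arcs make $J$ connected.

Let $u$ be an owner of level $j$. Its classes have $\lambda<j$. By Lemmas 9 and 10, every port containing $u$ has at most $5\cdot64^j<2^{12j}$ elements, and
$$
|\operatorname{Out}(u)|\le2\cdot4^j\Bigl(1+\sum_{\ell<j}5\cdot64^{\ell+1}\Bigr)\le12\cdot256^j<2^{12j}.
$$

We now store three numbers $\alpha(u),\beta(u),\gamma(u)$ at each owner $u\ne\circ$ and use them to define a tree. The root is $\circ$, and its *region* is the set of all owners. Suppose that $t$ has been placed, and let $U$ consist of $t$ and its ancestors. Remove $t$ from its region, and let $K$ be a connected component of the remainder in $J$. We select a child of $t$ with region $K$ by one of two rules.

- **Rule 1.** If a port of $t$ meets $K$, let $S$ be the intersection of the first such port with $K$. Select the unique $c\in S$ with $\alpha(c)=\bigl(\sum_{u\in S}\beta(u)\bigr)\bmod|S|$.
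- **Rule 2.** Otherwise, select the unique $c\in K$ with $\gamma(c)=|\operatorname{Out}(c)\cap U|>0$.

**Lemma 12 (Tree encoding).** *There are nonnegative integers $\alpha(u),\beta(u),\gamma(u)<2^{12\operatorname{lev}(u)}$ for which every application of these rules has exactly one candidate.*

*Proof.* We first choose the tree. When Rule 1 applies, take any $c\in S$. Otherwise, the region of $t$ is connected, so some $c\in K$ is adjacent to $t$, and we take such a $c$. Since no port of $t$ meets $K$, we have $t\in\operatorname{Out}(c)$.

We assign the numbers from the leaves upward. Suppose that $c$ was chosen under Rule 1. All other members of $S$ are its descendants and already have their numbers. Choose $\alpha(c)\in\{0,\dots,|S|-1\}$ different from their values of $\alpha$. Choose $\beta(c)$ in the same range so that the sum has the required residue, and set $\gamma(c)=0$. Rule 1 then selects exactly $c$.

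If $c$ was chosen under Rule 2, set $\alpha(c)=\beta(c)=0$ and $\gamma(c)=|\operatorname{Out}(c)\cap U|>0$. Consider any other $u\in K$ with $\gamma(u)>0$. Its ancestors include all of $U$, as well as its parent, which lies in $K\cap\operatorname{Out}(u)$. Hence $\gamma(u)>|\operatorname{Out}(u)\cap U|$, and Rule 2 selects exactly $c$. The bounds on ports and on $\operatorname{Out}$ give the stated range. ∎

Adjacent owners remain in the same region until one of them is selected. Every edge of $J$ therefore joins a tree node to one of its ancestors.

The coloring $x$ consists of the hub bit and $1+2\cdot8+3\cdot12=53$ weight functions. Each weight takes five bits, so $r=266$ suffices.

### B.5 Checking and reading the coloring

An arbitrary $x$ specifies a set of hubs and weight functions. The subroutine $\mathsf{Check}$ tests the following conditions in order.

1. Every hub has a decoded level in $\{1,\dots,h\}$.
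2. Every row is constant on each class of the resulting partition $Q_0$.
3. Every class has an owner, and classes with the same owner have different keys.
4. Every application of Rules 1 and 2 has exactly one candidate.

The coloring constructed above passes. For every coloring that passes, (3) holds and every edge of $J$ joins a tree node to an ancestor. The size bounds were needed only for existence.

These tests are exact subroutines. Levels, stored numbers, classes, $g$, arcs, hub sets, owners, key comparisons and ports are computed by a fixed number of nested loops and polynomially bounded counters. To loop over the classes, go through each $Q_\ell$ by repeatedly picking a vertex and deleting its class, keeping the classes with $\lambda=\ell$. The symbol $\circ$ is handled in the finite control.

To find the tree path to an owner $u\ne\circ$, start with $t=\circ$ and $U=\{\circ\}$. Grow the component $K$ of $J-U$ containing $u$ in a register, apply the appropriate rule, and add the selected child to $U$. Continue from this child until $u$ is selected. Doing so for all $u$ tests condition 4. The same procedure computes parents, depths and ancestors, and hence children and subtree sizes.

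**Labels.** We allow an auxiliary coloring $\chi$ of $V$ with a fixed number of colors, held in registers. For Theorem 2, take $\chi$ constant. The *name* of a class consists of the depth of its owner and its rank among that owner's classes. The *label* of a tree node $u$ records

- the name, the value of $\lambda$ and the number of vertices of each $\chi$-color, for every class owned by $u$;
- the type and the endpoint names of every arc of $H$, in either direction, between a class owned by $u$ and a class owned by $u$ or an ancestor;
- the bit $g(V,V)$, if $u=\circ$.

Written as a characteristic vector, a label has polynomial length, and each bit is given by an exact subroutine. Every arc of $H$ occurs in a label. By (3), there is thus a logarithmic-space algorithm that turns any numbered copy of this labeled tree into the adjacency matrix of a graph isomorphic to $G$. It remains to supply one fixed numbered copy.

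**Comparing subtrees.** We define a linear preorder on the nodes of each depth, starting with the deepest. Two nodes are first compared by their labels. If these agree, consider the least equivalence class of children whose multiplicities at the two nodes differ. The node with the larger multiplicity is smaller. If there is no such class, the nodes are tied. By induction, nodes are tied exactly when their labeled subtrees are isomorphic.

**Lemma 13 (Comparison).** *An exact subroutine compares any two distinct nodes $u,v$ of equal depth.*

*Proof.* Compare the labels bit by bit, and suppose that they agree. For each child of $u$, search recursively for a tied child of $v$ that is still unmatched. If one is found, mark both as matched. If all children end up matched, report a tie. Otherwise, $u$ is smaller exactly when some unmatched child of $u$ is smaller than every unmatched child of $v$. We test this by further recursive calls.

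Each recursive call compares a child of $u$ with a child of $v$, so the caller's arguments are recovered by moving to the parents. A call keeps its loop and matching marks on the children of its two arguments, and its return address on its first argument. Simultaneously active calls have different depths. Each hub therefore carries only a constant number of these bits, and finitely many registers hold the entire recursion stack. ∎

**Numbering.** Sort the children of each node and number the tree in depth-first order, starting from $0$ and placing each node before its descendants. The resulting numbered labeled tree does not depend on how ties are broken.

For a non-root node $c$, let $z(c)$ be the size of its subtree. Let $m(c)$ be the number of siblings tied with it, including itself, and let $o(c)$ be the total size of the subtrees of its strictly smaller siblings. To locate number $i$, start at the root. While $i>0$, pick a child $c$ with
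$$
o(c)\le i-1<o(c)+m(c)z(c),
$$
move to $c$, and replace $i$ by $(i-1-o(c))\bmod z(c)$.

The possible picks at each step are tied. The node reached therefore always has the label and depth of node $i$ in the numbered tree. This sequence of labels and depths determines that tree. The subroutine $\mathsf{Query}$ runs the logarithmic-space algorithm described above on this sequence. This completes the proof of Theorem 2. ∎

## Appendix C. Proofs of the Expressivity Results

### C.1 Proof of Theorem 4

**Upper bounds.** A recurrent network defines a Markov chain whose configurations have $bn$ bits. If the network decides $f$ on $G$, then every reachable bottom strongly connected component consists of configurations in which all nodes output $f(G)$. Hence $f(G)=1$ exactly when some reachable configuration cannot reach any configuration containing an output $0$. By closure under complement [10, 18], this is decidable in nondeterministic linear space.

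On a complete graph, it suffices to record how many nodes have each state. A transition is simulated by guessing how many nodes in each state draw the bit $1$. The same test then uses logarithmic space.

**Lower bounds.** For complete graphs, apply Theorem 3 to the property that the input is complete and is accepted by the given machine.

For $\mathcal D_q$, the set program draws $x$ and a $q$-coloring $\chi$. It continues only if $\mathsf{Check}$ accepts, no two siblings in the labeled tree are tied, and $\chi$ is injective on every class of $Q_0$.

The last two conditions hold whenever $\chi$ is distinguishing. Two equally colored vertices in a class of $Q_0$ could be exchanged by an automorphism. Exchanging the subtrees of two tied siblings would give a nontrivial permutation of the classes that preserves typed arcs, $\lambda$ and color counts. Every class is the union of the classes of $Q_0$ below it, so this permutation would move a class of $Q_0$. By (3), it would lift to a nontrivial automorphism preserving $\chi$.

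When the tests pass, each tree number locates a unique owner. Order the vertices by the number of the owner of their $Q_0$-class, then by the rank of that class, and then by $\chi$. This is a linear order computed by an exact subroutine. Storing a constant number of tape cells at each vertex gives a work tape of length $O(n)$, and the input matrix is read in the same order. The proof of Theorem 3 now applies with linear-space machines. ∎

### C.2 Proof of Theorem 5

With $N$ known, all nodes can keep identical copies of the program counter. An emptiness test is performed by flooding an OR for $N$ layers. To pick from $X$, repeat $R$ times: intersect the current set with a random set, and keep the intersection if it is nonempty. Two vertices both survive only if they draw equal bits in every round. The result is thus a single vertex except with probability at most $N^22^{-R}$. Every instruction fits in a block of $O(NR)$ layers that uses only max aggregation.

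First, draw colorings $x$ until $\mathsf{Check}$ accepts. Each attempt succeeds with probability at least $2^{-rN}$ and takes $2^{O(N)}$ instructions. Allowing $2^{O(N)}\log(2/\delta)$ blocks makes the probability of finding no accepted coloring at most $\delta/2$.

Next, go through all adjacency matrices $M$ of order at most $N$ with $f(M)=1$. For each one, test whether $n$ equals its order and, if so, whether $\mathsf{Query}(i,j)=M_{ij}$ for all $i,j$. The layers supply $M_{ij}$ and load the indices into counters by increments. Each subroutine call is padded to $2^{O(N)}$ blocks. One shared bit accumulates the conjunction over entries, and another accumulates the disjunction over matrices. By Theorem 2, the final bit is $f(G)$.

The number of blocks is $I=2^{O(N^2)}\log(2/\delta)$. Taking $R=\lceil\log_2(2IN^2/\delta)\rceil$ makes all picks correct except with probability at most $\delta/2$ and gives the stated depth. A node stores only the registers and program counters of fixed subroutines, together with constantly many auxiliary bits. Thus $b$ is independent of $f$, $N$ and $\delta$.

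For the lower bound, fix $b$. There are $2^{O(D)}$ networks of depth at most $D$. Since $\delta<1/2$, each computes at most one function on the connected $N$-vertex graphs. These graphs have at least $2^{\binom{N-1}{2}}/N!$ isomorphism types, so some function requires $D=2^{\Omega(N^2)}$. ∎

### C.3 Proof of Proposition 6

Nerem et al. [14, Theorem 5 and Appendix C] construct, for infinitely many $N$, non-isomorphic connected $N$-vertex graphs $G_0,G_1$ with the following property. Suppose that a test receives two inputs from $\{G_0,G_1\}$ and sees only the 1-WL patterns arising from one independent uniform $q$-coloring of each, where $q\ge2$. If it decides whether the inputs are the same with error at most $1/3$ in all four cases, then $q^{10}=\Omega(N)$.

Let $f$ indicate isomorphism to $G_1$, and consider a network with at most $k$ noisy layers, where $k\ge1$. Its random bits can be drawn in advance as a uniform $2^k$-coloring. The multiset of its outputs is then determined by the 1-WL patterns of this colored graph [13, 20]. If the network computes $f$ with error at most $1/6$, comparing its outputs on the two inputs gives a test with error at most $1/3$. Therefore $2^{10k}=\Omega(N)$, and so $k=\Omega(\log N)$. ∎
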